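# A SHORT PROOF OF THE ε-CONVERGENCE OF THE GRADIENT METHOD TO A BOUNDED STABLE SET OF SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**1.** The discrete gradient method for saddle points goes back to H. Uzawa [1], who applied it to the Lagrange function of a concave program. He asserted that the method is $\varepsilon$-convergent: if the constant step is small enough, the iterates eventually remain within $\varepsilon$ of the set of saddle points. As G. D. Maistrovskii recounts in [2], Uzawa's argument was faulty, and W. Zangwill [3] recovered only the fact that some primal iterate comes close to a solution. E. G. Gol'shtein [4] treated steps such that

$$\tau_k>0,\qquad \tau_k\to0,\qquad \sum_{k=0}^\infty\tau_k=\infty,\tag{1}$$

under assumptions that exclude Lagrange functions.

The main theorem of [2] asserts $\varepsilon$-convergence for every continuously differentiable concave-convex function on a product of closed convex solid sets, provided that the set of saddle points is nonempty, bounded, and stable with respect to one of the variables (condition (4) below). The number of iterations needed is $O(1/\tau)$, uniformly over bounded sets of initial points. The argument rests on a strict Lyapunov function and a lemma on three interlocking numerical sequences, and involves thirteen auxiliary constants.

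Here we prove this theorem in full from the standard one-step estimate, compactness, and the pigeonhole principle. A long bounded trajectory must nearly return to one of its earlier positions, and we show that for small steps this can happen only near a saddle point. The proof also gives the second theorem of [2], on convergence for sufficiently small steps satisfying (1). It applies without change to continuous nonsmooth functions with locally bounded subgradients. It also closes a gap: the Lyapunov inequality stated in [2] can fail near the boundary of the domain, as an example at the end of the paper shows. The further results of [2] on linear convergence require a separate local analysis and are not considered.

Later work has taken three directions. Averages of the iterates can be studied without any stability assumption [5, 6], but this does not control the iterates themselves. For smooth problems with strong convexity or strong monotonicity, convergence with a constant step is proved in [7, 8] by means of Lyapunov functions with cross terms.

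The third direction, which is the closest to ours, concerns the method in continuous time. It is studied through invariance principles in [9, 10] and through maximal monotone mappings in [11]. To reach the discrete theorem by that route one needs a solution theory for a discontinuous differential equation, an invariance principle for it, and a perturbation theorem that carries the conclusion over to the iterations (compare [12]). The proof below uses none of these and constructs no continuous trajectory.

**2.** Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be closed convex sets, and let $\psi(x,y)$ be continuous on $Z=X\times Y$, concave in $x$ and convex in $y$. Suppose that each $z=(x,y)\in Z$ is assigned a vector $\psi'(z)=(\psi_x(z),\psi_y(z))$, that $\psi'$ is bounded on bounded sets, and that for all $(u,w)\in Z$

$$\psi(u,y)\le\psi(z)+\langle\psi_x(z),u-x\rangle,\qquad \psi(x,w)\ge\psi(z)+\langle\psi_y(z),w-y\rangle.\tag{2}$$

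In the setting of [2] the function $\psi$ is continuously differentiable, and its derivative has these properties.

The set $Z^*$ of saddle points is assumed nonempty and bounded. It is then a compact product $X^*\times Y^*$ on which $\psi$ is constant. We subtract this constant from $\psi$, so that

$$\psi(x,w)\le0\le\psi(u,y)\qquad\text{for }(u,w)\in Z^*,\ (x,y)\in Z.\tag{3}$$

The last assumption is stability with respect to $x$, in the sense of [2, 4]. We need it for only one point $y^*\in Y^*$, which is fixed from now on:

$$\psi(x,y^*)<0\qquad\text{for }x\in X\setminus X^*.\tag{4}$$

Write $d(z)$ for the distance from $z$ to $Z^*$, and put $Z(\rho)=\{z\in Z\mid d(z)<\rho\}$.

By a *process* we mean a sequence $z^k=(x^k,y^k)\in Z$ such that

$$x^{k+1}=\pi_X\big(x^k+\tau_k\psi_x(z^k)\big),\qquad y^{k+1}=\pi_Y\big(y^k-\tau_k\psi_y(z^k)\big),\tag{5}$$

where $\pi_X,\pi_Y$ are the Euclidean projections and the steps $\tau_k$ are positive with infinite sum. This covers both constant steps and steps satisfying (1). Put $t_0=0$ and $t_k=\tau_0+\dots+\tau_{k-1}$.

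We shall use three standard estimates (compare [2, 6]). Projection does not increase distances, so

$$\|z^{k+1}-z^k\|\le\tau_k\|\psi'(z^k)\|.\tag{6}$$

For the same reason, if $c=(u,w)\in Z$, we may bound $\|z^{k+1}-c\|^2$ by omitting the projections in (5). Expanding the square and applying (2) gives

$$\|z^{k+1}-c\|^2\le\|z^k-c\|^2-2\tau_k\big[\psi(u,y^k)-\psi(x^k,w)\big]+\tau_k^2\|\psi'(z^k)\|^2.\tag{7}$$

If $c$ is a saddle point nearest to $z^k$, the bracket is nonnegative by (3). Hence

$$d^2(z^{k+1})\le d^2(z^k)+\tau_k^2\|\psi'(z^k)\|^2.\tag{8}$$

**3.** Instead of seeking a function that decreases at every step, we examine pieces of a process that almost close up. This point of view comes from the theory of chain recurrence (see [12]). Two other familiar ideas appear in the proof. Assertion (10) is a form of the reasoning behind LaSalle's principle [13], which is used in [9] to locate first the $x$-component of the limit set and then the other component. The comparison of distances to two centers is the device of Opial [14]. No result of these papers is assumed.

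A finite piece $z^p,\dots,z^q$ of a process will be called an *arc*. Its *duration* is $t_q-t_p$, and its *defect* is $\tau_p^2+\dots+\tau_{q-1}^2$. Different arcs may come from different processes.

**Lemma.** *Let a sequence of arcs, each of duration at least $1$, lie in a compact set $K\subset Z$. Suppose that their defects tend to zero, and that their first points and their last points converge to the same point $\bar z=(\bar x,\bar y)$. Then $\bar z\in Z^*$.*

**Proof.** Let $\Omega$ be the set of all limits obtained by passing to a subsequence of the arcs and marking one point on each. In particular, $\bar z\in\Omega$. Let $M>0$ bound $\|\psi'\|$ on $K$. For $u\in X$ put

$$V_u(z)=\|x-u\|^2+\|y-y^*\|^2,\qquad D_u(z)=\psi(u,y)-\psi(x,y^*).$$

Summing (7) with $c=(u,y^*)$ over any part $z^p,\dots,z^q$ of one of the arcs gives

$$V_u(z^q)+2\sum_{k=p}^{q-1}\tau_kD_u(z^k)\le V_u(z^p)+M^2\sigma,\tag{9}$$

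where $\sigma$ is the defect of the whole arc. We claim that, for every $u\in X$,

$$\text{if }V_u\text{ is constant on }\Omega,\text{ then }D_u\le0\text{ on }\Omega.\tag{10}$$

Suppose that $D_u(z)>0$ at some $z\in\Omega$. Choose $\delta>0$ and $h\in(0,1]$ such that $D_u\ge\delta$ at all points of $Z$ within $2Mh$ of $z$. Take marked points converging to $z$, and enlarge each to a part of its arc by adjoining neighboring points, one at a time, until the duration is at least $h$. The steps tend uniformly to zero with the defects, so these durations tend to $h$. By (6), the parts eventually lie within $2Mh$ of $z$. Along a subsequence their first and last points converge to some $a,b\in\Omega$, and (9) gives $V_u(b)+2\delta h\le V_u(a)$. Thus $V_u$ is not constant on $\Omega$, which proves (10).

We apply (10) twice. First let $u\in X^*$, so that $D_u\ge0$ on $Z$ by (3). Given $z=(x,y)\in\Omega$, take marked points converging to $z$ and apply (9) to the parts of the arcs before and after them. In the limit,

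$$V_u(\bar z)\ge V_u(z)\ge V_u(\bar z).$$

Hence $V_u$ is constant on $\Omega$ for every $u\in X^*$. Now (10) and (3) give $\psi(x,y^*)\ge\psi(u,y)\ge0$, and so $x\in X^*$ by (4). In particular, $\bar x\in X^*$.

It follows that both $V_{\bar x}$ and $V_x$ are constant on $\Omega$. But $V_{\bar x}-V_x$ equals $\|x-\bar x\|^2$ at $z$ and $-\|x-\bar x\|^2$ at $\bar z$. Therefore $x=\bar x$ for every $(x,y)\in\Omega$.

Now let $u\in X$ be arbitrary. On $\Omega$ we have $V_u=V_{\bar x}+\|\bar x-u\|^2$, which is constant, so (10) gives $D_u(\bar z)\le0$. Since $\bar x\in X^*$, we obtain

$$\psi(u,\bar y)\le\psi(\bar x,y^*)=0\le\psi(\bar x,w)\qquad\text{for all }(u,w)\in Z.$$

Thus $\bar z$ is a saddle point, and the proof of the lemma is complete.

**4.** The lemma forces a process with small steps to come close to $Z^*$ at bounded intervals of time, and (8) prevents it from moving far away in between. Both theorems are stated under the assumptions of section 2.

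**Theorem 1.** *Let $0<\varepsilon<\rho$. There are positive numbers $\tau(\varepsilon,\rho)$ and $l(\varepsilon,\rho)$ such that every process with $z^0\in Z(\rho)$ and all steps at most $\tau(\varepsilon,\rho)$ satisfies*

$$z^k\in Z(\varepsilon)\qquad\text{whenever }t_k\ge l(\varepsilon,\rho).$$

*In particular, for a constant step $\tau\le\tau(\varepsilon,\rho)$ this inclusion holds for all $k\ge l(\varepsilon,\rho)\,\tau^{-1}$.*

**Proof.** Let $M$ bound $\|\psi'\|$ on the compact set $K=\{z\in Z\mid d(z)\le2\rho\}$. There is an $\eta>0$ with the following property.

(R) *If an arc in $K$ has duration at least $1$, defect at most $\eta$, and endpoints at most $\eta$ apart, then its first point lies in $Z(\varepsilon/2)$.*

Otherwise we could take a counterexample for each $\eta=1/j$ and pass to a subsequence whose first points converge. Their limit would satisfy $d(\bar z)\ge\varepsilon/2$, contrary to the lemma.

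Decreasing $\eta$ preserves (R), so we may suppose that $\eta\le1$ and $M^2\eta\le\varepsilon^2/2$. Cover $K$ by $N$ sets of diameter at most $\eta$, and put

$$l=l(\varepsilon,\rho)=2N+1,\qquad \tau(\varepsilon,\rho)=\eta/l.$$

Consider a process as in the theorem. Each of its arcs of duration at most $l$ has defect at most $\eta$. Let $p$ be any index with $z^p\in Z(\rho)$. Then

$$z^k\in K\quad\text{and}\quad d^2(z^k)\le d^2(z^p)+\varepsilon^2/2\qquad\text{for }t_p\le t_k\le t_p+l.\tag{11}$$

This follows by induction on $k$: if $z^p,\dots,z^{k-1}\in K$, summing (8) gives the inequality, whose right side is less than $4\rho^2$.

Since the steps do not exceed $1$, we can choose a time $t_k$ in each of the $N+1$ intervals

$$(t_p+2i,\ t_p+2i+1],\qquad i=0,1,\dots,N.$$

Two of the corresponding points $z^k$ lie in the same set of the cover, and (R) applies to the arc between them. Hence there is an index $r>p$ with $t_r\le t_p+l$ and $z^r\in Z(\varepsilon/2)$.

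Since $Z(\varepsilon/2)\subset Z(\rho)$, we can start with $p=0$ and repeat this construction indefinitely. We obtain indices $0=r_0<r_1<r_2<\cdots$ such that

$$t_{r_i}-t_{r_{i-1}}\le l,\qquad z^{r_i}\in Z(\varepsilon/2),\qquad i=1,2,\dots.$$

If $t_k\ge l$, then $r_i\le k<r_{i+1}$ for some $i\ge1$. Applying (11) with $p=r_i$ gives $d^2(z^k)<\varepsilon^2/4+\varepsilon^2/2<\varepsilon^2$, as required.

**Theorem 2.** *Let $\rho>0$. Every process with $z^0\in Z(\rho)$ whose steps satisfy (1) and do not exceed $\tau(\rho/2,\rho)$ converges to the set $Z^*$, that is, $d(z^k)\to0$.*

**Proof.** By theorem 1, $z^k\in Z(\rho)$ for all large $k$. Given $\varepsilon\in(0,\rho)$, choose $p$ so large that $z^p\in Z(\rho)$ and $\tau_k\le\tau(\varepsilon,\rho)$ for all $k\ge p$. Theorem 1, applied to the process starting at $z^p$, shows that $z^k\in Z(\varepsilon)$ for all large $k$. This completes the proof.

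**Observation.** Lemma 1 of [2] states that $G_\gamma=d^2-\gamma\psi$ decreases in one step from every point of a given set $\{z\in Z\mid\rho_1\le d(z)\le\rho_2\}$, $0<\rho_1<\rho_2$, once $\gamma$ and $\tau/\gamma$ are small enough. This is not true in general. Take

$$X=\mathbb R,\qquad Y=\mathbb R_+^2,\qquad \psi(x,y)=-\tfrac12x^2+xy_1+y_2.$$

Here $Z^*=\{0\}$ and (4) holds. For $\tau\le\frac12$ the point $z=(0,\frac12,\tau)$ satisfies $\frac12\le d(z)\le1$. A step of length $\tau$ takes it to $z'=(\frac\tau2,\frac12,0)$, and

$$G_\gamma(z')-G_\gamma(z)=\tfrac34\tau(\gamma-\tau)+\tfrac18\gamma\tau^2>0\qquad\text{for }0<\tau\le\gamma.$$

The difficulty lies in the passage from (21) to (22) in [2], where the neighborhood cannot be chosen independently of $\tau$. The proof above never estimates the one-step increment of $\psi$, and so needs no separate treatment of the boundary.
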